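\documentclass[11pt]{article}
\usepackage[sc]{mathpazo}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{thmtools,thm-restate}
\usepackage[svgnames,table]{xcolor}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=DarkBlue,citecolor=DarkGreen]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\Wp}[1]{\mathcal{W}_{#1}}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}
\colorlet{mycolor}{blue!15}
\newcommand{\new}{\cellcolor{mycolor}}

\title{The Exact Price of Equity Beyond Binary Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The price of equity measures the welfare that is lost when an allocation of indivisible goods must be equitable up to one good (EQ1). For $n$ agents with normalised additive valuations, the utilitarian price was known to lie between $n-1$ and $3n$. For the family of generalized $p$-means, bounds were known for binary valuations. We determine the price exactly for normalised monotone \emph{subadditive} valuations: for $n\ge3$, it equals $(n-1)^{1/|p|}$ for every nonzero $p$ with $-\log_2(n-1)\le p\le 1$, and it is infinite for Nash welfare. For additive valuations with $r$ agent types and $n\ge 3$, we give an exact formula for every $p\in(0,1]$. In particular, the utilitarian price is $\min\{r,n-1\}$, and the same holds with the rank of the valuation matrix in place of $r$.

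Our main tool is a polynomial-time algorithm that makes any allocation EQ1 without lowering its minimum value, and whose output has total value at least that of the grand bundle. We also find the price up to constant factors, for fixed $p$, for additive valuations of given rank and given range of nonzero values, and for matroid rank valuations with $p\le0$. In the latter case two agent types already force a price that grows with $n$, which answers a question of Bhaskar, Misra, Sethia, and Vaish. For $p\le0$, we consider instances in which all agents can have positive value simultaneously.
\end{abstract}

\section{Introduction}

A planner who insists on fairness usually has to give up some welfare, and would like to know in advance how much. The \emph{price of fairness} answers this question in the worst case. This paper computes it for equitability, the requirement that all agents end up about equally well off.

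We divide a set $M$ of $m$ indivisible goods among $n$ agents. Agent $i$ has a monotone valuation $v_i$, and the valuations are \emph{normalised}: every agent has the same value $W$ for $M$. The welfare of an allocation $A=(A_1,\dots,A_n)$ is measured by a generalized mean $\Wp{p}(A)=(\frac1n\sum_i v_i(A_i)^p)^{1/p}$ with $p\le1$. Utilitarian, Nash, and egalitarian welfare correspond to $p=1$, $p\to0$, and $p\to-\infty$.

Indivisibility often makes equal values impossible, so one asks for \emph{equitability up to one good} (EQ1): each nonempty bundle contains a good without which its owner would be no better off than the poorest agent. The \emph{price of equity} (PoE) is the worst-case ratio between the best welfare of any allocation and the best welfare of an EQ1 allocation.

Two earlier papers study this quantity for goods. \citet{SCD23} show that for additive valuations the utilitarian PoE is between $n-1$ and $3n$, and the egalitarian PoE is $1$. \citet{BMSV23} propose to study all $p$-means together, and to measure an instance by its number $r$ of \emph{agent types}, i.e., of distinct valuations. For binary additive valuations they find the PoE up to constant factors for each fixed $p$, and they bound the utilitarian PoE by the rank of the valuation matrix. They ask what survives beyond binary valuations, and whether the number of types controls the PoE of binary submodular valuations when $p<0$.

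Their analysis rests on a special feature of binary valuations. One allocation is optimal for every $p$, and cutting its bundles down to a common level gives the best EQ1 allocation. For general valuations, the optimum depends on $p$, and a good EQ1 allocation may require agents to exchange entire bundles. We replace this structure by a repair procedure that works for every subadditive instance and is strong enough to give exact answers.

\subsection*{Our Contributions and Techniques}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|c|c|}
\hline
\textbf{PoE} & \textbf{Subadditive} & \textbf{Additive,} & \textbf{Additive, rank $r$,} & \textbf{Binary submodular,}\\[-8pt]
 & \textbf{or additive} & \textbf{$r$ types} & \textbf{values in $\{0\}\cup[1,\kappa]$} & \textbf{two or more types}\\
\hline
$p=1$ & \new $n-1$ & \new $r$ & \new $\le r$ & $\Theta(n)$\\
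\hline
$p\in(0,1)$ & \new $(n-1)^{1/p}$ & \new $(1+F_p(n,r))^{1/p}$ & \new $\Theta(r\kappa^{1-p})$ & $\Theta(n)$\\
\hline
$p=0$ & \new $\infty$ & \new $\infty$ & \new $\Theta(r\kappa/\ln(r\kappa))$ & \new $\Theta(n/\ln n)$\\
\hline
$p<0$ & \new $(n-1)^{1/|p|}$ $(\dagger)$ & \new $(n-1)^{1/|p|}$ $(\dagger)$ & \new $\Theta(\kappa\, r^{1/(1-p)})$ & \new $\Theta(n^{1/(1-p)})$\\
\hline
\end{tabular}
\caption{The PoE of normalised instances, for $n\ge3$ and $2\le r\le n-1$. In the third column of results, the number of agents is unrestricted. Entries marked $(\dagger)$ are exact for $p\ge-\log_2(n-1)$; for smaller $p$ the PoE lies between the entry and $n^{1/|p|}$. The function $F_p$ is defined in~\eqref{eq:F}, and hidden constants depend only on $p$. Shaded entries are proved here, except that the lower bound $n-1$ for $p=1$ was known \citep{SCD23}. Unshaded entries are from \citet{BMSV23}.}
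\label{tab:results}
\end{table}

Table~\ref{tab:results} summarises our results. All valuations below are monotone and normalised. For $p\le0$ we consider instances in which some allocation gives every agent a positive value. We begin with the repair procedure.

\begin{restatable}[\textbf{Repair}]{theorem}{thmrepair}\label{thm:repair}
Consider $n\ge2$ agents with subadditive valuations and an allocation $A$ whose values are $u_1\le u_2\le\dots\le u_n$. In polynomial time, using value queries, one can compute an EQ1 allocation $B$ with
\[
\min_i v_i(B_i)\ge u_1\qquad\text{and}\qquad\sum_i v_i(B_i)\ge\max\{W,\ u_2+(n-2)u_1\}.
\]
\end{restatable}

The bound $W$ says that EQ1 is always compatible with proportionality \emph{on average}. To prove it, we alternate between moving spare goods toward a poorest agent and passing bundles around a cycle in which each bundle goes to someone who values it more than its owner does. Total value may fall along the way, but the process stops, and then some agent values every bundle at most as much as its owner. The same argument yields connected bundles on a path or, without the running time bound, equitability up to \emph{any} good (EQX); see Theorem~\ref{thm:total}.

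The second bound comes from cutting the bundles of $A$ in two and letting the poorest agent choose between the halves. For $n\ge3$ it shows that $B$ pays for the \emph{two} poorest agents of $A$ together, while the first bound pays for any one of the others. This accounting is tight.

\begin{restatable}[\textbf{Exact PoE}]{theorem}{thmexact}\label{thm:exact}
For $n\ge3$ agents with subadditive valuations, and also for $n\ge 3$ agents with additive valuations, the price of equity is
\begin{enumerate}
\item exactly $(n-1)^{1/|p|}$, for $p\neq0$ with $-\log_2(n-1)\le p\le1$,
\item between $(n-1)^{1/|p|}$ and $n^{1/|p|}$, for $p<-\log_2(n-1)$,
\item infinite, for $p=0$.
\end{enumerate}
\end{restatable}

Thus for each fixed $p$ the PoE is known exactly for all large $n$, and the gap of \citet{SCD23} closes at its lower end. Nash welfare is the only $p$-mean with an infinite price.

We next refine the answer by the number of types. For $2\le r\le n-1$, write $n-2=n_1+\dots+n_{r-1}$ with positive integers $n_k$ that differ by at most one, and let
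\begin{equation}\label{eq:F}
F_p(n,r)\coloneqq\sum_{k=1}^{r-1}n_k^{1-p}.
\end{equation}
If $r-1$ divides $n-2$, then $F_p(n,r)=(r-1)^p(n-2)^{1-p}$.

\begin{restatable}[\textbf{Exact PoE with few types}]{theorem}{thmtypes}\label{thm:types}
Let $2\le r\le n-1$. For $n$ agents with additive valuations of at most $r$ types, the price of equity is exactly $(1+F_p(n,r))^{1/p}$ for every $p\in(0,1]$. For $p\le0$, the conclusions of Theorem~\ref{thm:exact} hold unchanged for this class.
\end{restatable}

At $p=1$ the formula equals $r$. In fact the rank bound of \citet{BMSV23} holds, with no loss at all, for every additive instance.

\begin{restatable}[\textbf{Utilitarian PoE and rank}]{theorem}{thmrank}\label{thm:rank}
For $n\ge3$ agents with additive valuations of rank at most $r$, the utilitarian price of equity is exactly $\min\{r,n-1\}$. If $r\le n-1$, the utilitarian price of EQX is also exactly $r$.
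\end{restatable}

For $p<1$, Theorem~\ref{thm:types} shows that no bound in terms of $r$ alone is possible. The missing parameter is the ratio between the largest and the smallest nonzero value of a good.

\begin{restatable}[\textbf{Bounded value ratio}]{theorem}{thmratio}\label{thm:ratio}
Let $r\ge2$ and $\kappa\ge1$. Consider additive instances of rank at most $r$, with any number of agents, in which every $v_i(g)$ lies in $\{0\}\cup[1,\kappa]$. With constants depending only on $p$, the price of equity is
\begin{enumerate}
\item $\Theta(r\kappa^{1-p})$, for $p\in(0,1)$,
\item $\Theta(r\kappa/\ln(r\kappa))$, for $p=0$,
\item $\Theta(\kappa\,r^{1/(1-p)})$, for $p<0$.
\end{enumerate}
The lower bounds use only $r$ agent types.
\end{restatable}

Setting $\kappa=1$ gives the orders of growth found by \citet{BMSV23}, now in terms of the rank. Finally, we answer their question on binary submodular valuations in the negative.

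\begin{restatable}[\textbf{Binary submodular valuations}]{theorem}{thmmatroid}\label{thm:matroid}
For $n\ge3$ agents with binary submodular valuations, the price of equity is $\Theta(n^{1/(1-p)})$ for each fixed $p<0$, and $\Theta(n/\ln n)$ for $p=0$. The lower bounds use only two agent types.
\end{restatable}

\subsection*{Related Work}

The price of fairness goes back to \citet{BFT11} and \citet{CKKK12}. \citet{BLMS21} began its study for notions that can always be met with indivisible goods, and \citet{BBS20} completed the proof that the utilitarian price of envy-freeness up to one good is $\Theta(\sqrt n)$, including for subadditive valuations. More recently, \citet{LNT26} considered envy-freeness up to any good under $p$-means when there are few surplus goods, and \citet{CKSV26} found the exact utilitarian price of weighted equitability for a divisible cake. The works closest to ours are those of \citet{SCD23} and \citet{BMSV23} discussed above. We borrow from the latter the idea of truncating bundles, and our lower bounds follow its pattern of one over-demanded block of goods beside several private blocks.

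Approximate equitability was developed by \citet{GMT14} and \citet{FSVX19}, and \citet{BBPP24} proved that EQX allocations exist for all monotone valuations. Our guarantee of total value $W$ has two precedents. A cake always has a connected division that is both equitable and proportional \citep{CDP13}. For additive \emph{chores}, \citet{LSX24} find an EQ1 allocation whose total cost is at most the cost of the grand bundle. They also show that this fails for EQX, in contrast with our result for goods.

Our local search combines known moves. Shifting goods toward a poorest agent on a path is used by \citet{BCF22} for identical valuations. \citet{MSVV21} use a similar pivot to compute a connected EQ1 allocation that is egalitarian optimal for a fixed order of the agents. Transfers to a poorest agent also underlie the leximin++ argument of \citet{PR20}. Cycle elimination is due to \citet{LMMS04}, and our cycles are welfare-increasing reassignments of bundles of the kind considered by \citet{HS19}. What is new is that the two moves can be interleaved so that the search ends, in polynomial time, with a utilitarian guarantee.

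\section{Preliminaries}

\paragraph{Problem instance.} An instance has agents $N=\{1,\dots,n\}$, a set $M$ of $m$ goods, and valuations $v_i:2^M\to\mathbb{R}_{\ge0}$. We always assume that $v_i(\emptyset)=0$, that $v_i$ is monotone, and that $v_i(M)=W>0$. We abbreviate $v_i(\{g\})$, $S\cup\{g\}$, and $S\setminus\{g\}$ by $v_i(g)$, $S+g$, and $S-g$. Agents with the same valuation have the same \emph{type}. All of our lower bounds use integer values.

\paragraph{Classes of valuation functions.} A valuation $v$ is \emph{subadditive} if $v(S\cup T)\le v(S)+v(T)$ for all $S,T$. It is \emph{additive} if $v(S)=\sum_{g\in S}v(g)$. It is \emph{binary submodular} (a matroid rank function) if each marginal value $v(S+g)-v(S)$ is $0$ or $1$ and does not increase as $S$ grows. The last two classes are contained in the first. The \emph{rank} of an additive instance is the rank of the $n\times m$ matrix $V=(v_i(g))$.

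\paragraph{Allocation.} A \emph{partial allocation} $A=(A_1,\dots,A_n)$ consists of disjoint, possibly empty, bundles. It is an \emph{allocation} if the bundles cover $M$. Its \emph{level} is $\ell(A)\coloneqq\min_i v_i(A_i)$ and its \emph{total value} is $U(A)\coloneqq\sum_i v_i(A_i)$. We write $\lambda$ for the largest level of any allocation. When allocations $A$ and $B$ are being compared, we write $u_i=v_i(A_i)$ and $b_i=v_i(B_i)$.

\paragraph{Fairness notions.} A bundle $S$ of agent $i$ is \emph{$t$-tight} if it is empty or if $v_i(S-g)\le t$ for some $g\in S$. A partial allocation $A$ is \emph{EQ1} if all its bundles are $\ell(A)$-tight. It is \emph{EQX} if $v_i(A_i-g)\le\ell(A)$ for every $i$ and every $g\in A_i$. EQX implies EQ1.

\paragraph{Welfare measures.} For $p\le1$ with $p\ne0$, let $\Wp{p}(A)\coloneqq(\frac1n\sum_i u_i^p)^{1/p}$, and let $\Wp{0}(A)\coloneqq(\prod_i u_i)^{1/n}$. For $p\le0$, the welfare is $0$ if some $u_i$ is $0$. In all cases $\ell(A)\le\Wp{p}(A)\le U(A)/n$.

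\paragraph{Price of equity.} The PoE of a class of instances is the supremum over the class of
\[
\frac{\max_A\Wp{p}(A)}{\max_{B\text{ is EQ1}}\Wp{p}(B)}.
\]
The number of goods is never restricted, and the price of EQX is defined in the same way. For $p\le0$, the supremum is over instances with $\lambda>0$, since otherwise all allocations have welfare $0$. \citet{BMSV23} handle the case $\lambda=0$ by averaging over a subset of the agents. The two conventions agree when $\lambda>0$, so our lower bounds hold under theirs as well.

\subsection{Some properties of EQ1 allocations and $p$-means}

The first claim combines truncation with the standard greedy algorithm for EQ1.

\begin{claim}\label{clm:complete}
Given a partial allocation $A$ of level $t$, one can compute in polynomial time an EQ1 allocation $B$ such that $\ell(B)\ge t$, and $B_i\supseteq A_i$ whenever $A_i$ is $t$-tight.
\end{claim}

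\begin{proof}
While some bundle is not $t$-tight, remove any good from it. Its value stays above $t$. This ends with an EQ1 partial allocation of level $t$, and bundles that were $t$-tight are untouched. Now give the unallocated goods, one at a time, to a currently poorest agent. The level never falls, and the recipient's bundle without the new good is worth the previous level. Hence EQ1 is preserved.
\end{proof}

The second claim is used in Sections~\ref{sec:ratio} and~\ref{sec:matroid}. It is a version of the optimisation in the upper bounds of \citet{BMSV23}.

\begin{claim}\label{clm:means}
Let $T>0$, $R>1$, and let $k\ge1$ be an integer. Suppose that at least $k$ agents have value at most $T$ in a partial allocation $A$, and that $U(A)\le RkT$. Then $\Wp{p}(A)\le TR^{1/(1-p)}$ for $p<0$, and $\Wp{0}(A)\le TR/\ln R$.
\end{claim}

\begin{proof}
We may assume that all values are positive. Let $\alpha=k/n$. For $p=-q<0$, the $k$ agents alone give $\Wp{p}(A)^q\le T^q/\alpha$. Also $\Wp{p}(A)\le U(A)/n\le R\alpha T$. Multiplying gives $\Wp{p}(A)^{1+q}\le RT^{1+q}$.

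For $p=0$ and $\alpha=1$, we have $\Wp{0}(A)\le T\le TR/\ln R$. For $\alpha<1$, the AM--GM inequality on the other $n-k$ agents gives
\[
\Wp{0}(A)\le T^\alpha\Bigl(\frac{R\alpha T}{1-\alpha}\Bigr)^{1-\alpha}
=TR\cdot\alpha R^{-\alpha}\cdot\alpha^{-\alpha}(1-\alpha)^{-(1-\alpha)}
\le TR\cdot\frac1{e\ln R}\cdot2.\qedhere
\]
\end{proof}

\section{Efficient EQ1 allocations for subadditive valuations}

We obtain the two bounds of Theorem~\ref{thm:repair} by separate constructions.

\subsection{An EQ1 allocation of total value at least $W$}

\begin{theorem}\label{thm:total}
For subadditive valuations and any allocation $A$, the following hold.
\begin{enumerate}
\item An EQ1 allocation $B$ with $\ell(B)\ge\ell(A)$ and $U(B)\ge W$ can be computed in polynomial time with value queries. If the goods lie on a path and the bundles of $A$ are intervals, the bundles of $B$ can be taken to be intervals too.
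\item There is an EQX allocation $B$ with $\ell(B)\ge\ell(A)$ and $U(B)\ge W$.
\end{enumerate}
\end{theorem}

\begin{proof}
If no path is given, order the goods so that the bundles of $A$ are intervals. We maintain a partition of the path into consecutive, possibly empty, intervals $I_1,\dots,I_n$, together with a bijection $\pi$ that assigns an owner $\pi(k)$ to each \emph{position} $k$. Initially these describe $A$. At any time, let
\[
x_k\coloneqq v_{\pi(k)}(I_k),\qquad t\coloneqq\min_k x_k,\qquad j\coloneqq\min\{k:x_k=t\}.
\]
We apply the following moves in any order, recomputing $t$ and $j$ after each, until neither is possible.
\begin{itemize}
\item \emph{Shift.} Take $k\ne j$ with $I_k\ne\emptyset$. Let $g$ be the last good of $I_k$ if $k<j$, and its first good if $k>j$. If $v_{\pi(k)}(I_k-g)>t$, move $g$ to the adjacent position in the direction of $j$.
\item \emph{Rotate.} Form the directed graph on positions with an arc $k\to k'$ whenever $v_{\pi(k)}(I_{k'})>x_{k'}$. It has no loops. If it has a cycle, then simultaneously for all arcs $k\to k'$ of that cycle, make the current owner of $k$ the owner of $k'$.
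\end{itemize}

\emph{Termination.} A rotation raises $x_k$ on its cycle and changes nothing elsewhere. A shift can lower only the value of the position that gives up the good, and leaves that value above $t$. So after either move, all positions have value at least $t$, and those that were above $t$ still are. Hence $t$ never decreases, and $j$ never decreases while $t$ is constant. Since $t$ is some agent's value for an interval, the pair $(t,j)$ changes $O(n^2m^2)$ times.

While $(t,j)$ is constant, consider
\[
\Phi\coloneqq\sum_k|k-j|\cdot|I_k|,
\]
an integer between $0$ and $nm$. A shift lowers $\Phi$ by one and a rotation leaves it unchanged. During a run of consecutive rotations the intervals are fixed, so each $x_k$ has at most $n$ possible values. Each rotation raises one of them and lowers none, so the run has length at most $n^2$. In total there are $O(n^5m^3)$ moves, and each can be found in polynomial time.

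\emph{The output.} Let $B$ be the final allocation. Its level is $t\ge\ell(A)$. Each $I_k$ with $k\ne j$ is $t$-tight because no shift is possible, and $I_j$ is $t$-tight by monotonicity. So $B$ is EQ1. The graph is acyclic, so some position $k$ has no outgoing arc. By subadditivity,
\[
W=v_{\pi(k)}(M)\le\sum_{k'}v_{\pi(k)}(I_{k'})\le\sum_{k'}x_{k'}=U(B).
\]

For the second part, let $I_1,\dots,I_n$ be arbitrary bundles and replace the shift by the following move: if $k\ne j$ and \emph{any} $g\in I_k$ satisfies $v_{\pi(k)}(I_k-g)>t$, move $g$ to $I_j$. The pair $(t,j)$ is monotone as before and has finitely many possible values. While it is constant, the new move lowers $\Phi$. The process therefore stops. At that point $v_{\pi(k)}(I_k-g)\le t$ for all $k$ and all $g\in I_k$, so the allocation is EQX. The graph is again acyclic, which gives $U(B)\ge W$.
\end{proof}

\subsection{An EQ1 allocation that pays for the two poorest agents}

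\begin{lemma}\label{lem:two}
Under the assumptions of Theorem~\ref{thm:repair}, one can compute in polynomial time an EQ1 allocation $B$ with $\ell(B)\ge u_1$ and $\ell(B)+\max_i b_i\ge u_2$.
\end{lemma}

\begin{proof}
Number the agents so that $u_i=v_i(A_i)$. For each $i\ge2$, fix an order of the goods in $A_i$. A \emph{side} of $A_i$ is a prefix or a suffix in this order, including $\emptyset$ and $A_i$. Let
\[
\mu_i\coloneqq\max_{S\text{ a side of }A_i}\min\{v_i(S),\,v_i(A_i\setminus S)\},
\]
and split $A_i$ into complementary sides $X_i,Y_i$ that attain this maximum. Choose $h\ge2$ with the smallest $\mu_h$, and put $\mu=\mu_h$. Every agent $i\ge2$ values both $X_i$ and $Y_i$ at $\mu$ or more. If a side of $A_h$ is worth more than $\mu$ to $h$, then its complement is worth at most $\mu$. By subadditivity, for every side $S$ of $A_h$,
\begin{equation}\label{eq:gap}
v_h(S)>\mu\quad\Longrightarrow\quad v_h(S)\ge u_h-\mu.
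\end{equation}

Call an allocation $C$ \emph{useful} if $\ell(C)\ge\max\{u_1,\mu\}$ and $C_h$ is a side of $A_h$ with $v_h(C_h)>\mu$. We first show that a useful allocation suffices. Let $t=\ell(C)$. Shorten the prefix or suffix $C_h$, one good at a time, as long as the shortened side is worth more than $t$. The level remains $t$. The resulting side is $t$-tight, and it is worth more than $\mu$, since it is either unchanged or worth more than $t$. By~\eqref{eq:gap} and Claim~\ref{clm:complete}, we get an EQ1 allocation with $\ell(B)\ge\max\{u_1,\mu\}$ and $b_h\ge u_h-\mu$. As $u_h\ge u_2$, this is what we need.

\medskip
\textbf{\underline{Case I}: $u_h\le2\mu$.} The sets $A_1\cup\bigcup_{i\ge2}X_i$ and $A_1\cup\bigcup_{i\ge2}Y_i$ cover $M$, so agent $1$ values one of them at $W/2\ge u_h/2$ or more. Give that set to agent $1$ and leave every other agent its remaining side. This allocation has level at least $u_h/2$. Apply Claim~\ref{clm:complete} to it or to $A$, whichever has the higher level. Then $\ell(B)\ge u_1$ and $2\ell(B)\ge u_h\ge u_2$.

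\medskip
\textbf{\underline{Case II}: $u_h>2\mu$.} If $u_1\ge\mu$, then $A$ itself is useful, so assume $u_1<\mu$. One of $X_h,Y_h$ is worth exactly $\mu$ to $h$. Let $L$ be an inclusion-maximal side of $A_h$ with $v_h(L)=\mu$, and let $H=A_h\setminus L$. Then $v_h(H)\ge u_h-\mu>\mu>0$, so $L$ and $H$ are both nonempty. Let $g$ be the good of $H$ adjacent to $L$. The set $L+g$ is a side, and $v_h(L+g)>\mu$ by maximality. Put
\[
P\coloneqq A_1\cup L\cup\bigcup_{i\ne1,h}X_i,\qquad Z\coloneqq A_1\cup H\cup\bigcup_{i\ne1,h}Y_i,
\]
and consider three allocations:
\[
\begin{array}{c|ccc}
 & \text{agent }1 & \text{agent }h & \text{agent }i\ne1,h\\ \hline
C^1 & P & H & Y_i\\
C^2 & Z-g & L+g & X_i\\
C^3 & Z & L & X_i
\end{array}
\]
If $v_1(P)\ge\mu$, then $C^1$ is useful. If $v_1(Z-g)\ge\mu$, then $C^2$ is useful. Suppose that neither holds. Since $P\cup Z=M$,
\[
v_1(Z)\ge W-v_1(P)>W-\mu\ge u_h-\mu>\mu.
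\]
So $C^3$ has level exactly $\mu$. The bundle $Z$ is $\mu$-tight for agent $1$, because $v_1(Z-g)<\mu$. Claim~\ref{clm:complete} applied to $C^3$ gives an EQ1 allocation with $\ell(B)\ge\mu>u_1$ and $b_1>W-\mu$. Hence $\ell(B)+b_1>W\ge u_2$.

Each bundle has $O(m)$ sides, so all steps take polynomial time.
\end{proof}

\thmrepair*

\begin{proof}
In the allocation of Lemma~\ref{lem:two}, a poorest agent and a different, richest agent have at least $u_2$ together, and each other agent has at least $u_1$. Its total value is therefore at least $u_2+(n-2)u_1$. Return this allocation or the EQ1 allocation of Theorem~\ref{thm:total}, whichever has the larger total value. Both have level at least $u_1$.
\end{proof}

\section{Lower Bounds on the PoE for Additive Valuations}

One family of instances gives all the lower bounds in Theorems~\ref{thm:exact}, \ref{thm:types}, and~\ref{thm:rank}.

\begin{proposition}\label{prop:lower}
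Let $2\le r\le n-1$. For $n$ agents with additive valuations of $r$ types, the PoE is at least $(1+F_p(n,r))^{1/p}$ for $p\in(0,1]$, is infinite for $p=0$, and is at least $(n-1)^{1/|p|}$ for $p<0$.
\end{proposition}

\begin{proof}
Take $n_1,\dots,n_{r-1}$ as in~\eqref{eq:F}. Let $D\ge2$ be a common multiple of these numbers, and let $W=D^2$. Two agents of type $0$ value a good $g$ at $W-D$ and a good $g'$ at $D$. For each $1\le k\le r-1$, there are $n_k$ agents of type $k$ and a separate block of $W$ goods that they value at $1$ each. All other values are zero.

Let $A$ give $g$ and $g'$ to different agents of type $0$, and divide each block evenly within its type. Its values are $W-D$, $D$, and $n_k$ copies of $W/n_k$ for each $k$.

In any allocation $B$, an agent of type $0$ misses $g$ and has value at most $D$. If $B$ is EQ1, every agent of a type $k\ge1$ then has value at most $D+1$. So $n-1$ agents have value at most $D+1$, and the last has value at most $W$. Now fix $n$ and let $D\to\infty$.
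\begin{itemize}
\item For $p\in(0,1]$, we have $\sum_iu_i^p=(1+F_p(n,r)+o(1))W^p$ and $\sum_ib_i^p\le(1+o(1))W^p$.
\item For $p=0$, we have $\prod_iu_i=\Theta(D^{2n-1})$ and $\prod_ib_i=O(D^{n+1})$. The ratio is unbounded, since $n\ge3$.
\item For $p<0$, we have $\sum_iu_i^p=(1+o(1))D^p$, while $\sum_ib_i^p\ge(n-1)(D+1)^p$ whenever $B$ has positive welfare.\qedhere
\end{itemize}
\end{proof}

\section{Upper Bounds on the PoE}

\subsection{Upper bounds in terms of the number of agents}

\thmexact*

\begin{proof}
The lower bounds are Proposition~\ref{prop:lower} with $r=n-1$, for which $F_p(n,r)=n-2$. For the upper bounds, take any allocation $A$ in a subadditive instance, with values $u_1\le\dots\le u_n$. Let $B$ be given by Theorem~\ref{thm:repair}, and write $U=U(B)$.

\medskip
\textbf{\underline{Case I}: $p\in(0,1]$.} The function $x^p$ is subadditive, so
\begin{equation}\label{eq:one}
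\sum_ib_i^p\ge U^p\ge W^p.
\end{equation}
Let $t=\ell(B)$, so that $u_1\le t\le U/2$. Since $n\ge3$, we have $U\ge u_1+u_2$. The function $x^p+(U-x)^p$ is nondecreasing on $[0,U/2]$, and therefore
\begin{equation}\label{eq:two}
\sum_ib_i^p\ge t^p+(U-t)^p\ge u_1^p+(U-u_1)^p\ge u_1^p+u_2^p.
\end{equation}
Together these give $\sum_iu_i^p\le u_1^p+u_2^p+(n-2)W^p\le(n-1)\sum_ib_i^p$.

\medskip
\textbf{\underline{Case II}: $p<0$.} We may assume $u_1>0$. The vector $(b_i)$ lies in the simplex of vectors with sum $U$ and all entries at least $u_1$. A convex function on a simplex is maximised at a vertex, so
\[
\sum_ib_i^p\le(n-1)u_1^p+\bigl(U-(n-1)u_1\bigr)^p.
\]
By Theorem~\ref{thm:repair}, $U-(n-1)u_1\ge\max\{u_1,u_2-u_1\}\ge u_2/2$. Hence
\[
\sum_ib_i^p\le(n-1)u_1^p+2^{|p|}u_2^p,
\]
which is at most $(n-1)\sum_iu_i^p$ when $2^{|p|}\le n-1$. For every $p<0$ we also have $\sum_ib_i^p\le nu_1^p\le n\sum_iu_i^p$. Both claims follow, since $\Wp{p}(A)/\Wp{p}(B)=(\sum_ib_i^p/\sum_iu_i^p)^{1/|p|}$.
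\end{proof}

The allocation $B$ in this proof depends on $A$ but not on $p$. If we allow $n$ in place of $n-1$, one allocation competes with all the optima at once, and it can be chosen EQX.

\begin{corollary}\label{cor:eqx}
Every subadditive instance has an egalitarian optimal EQX allocation whose $p$-mean welfare is within a factor $n^{1/|p|}$ of optimal, simultaneously for all nonzero $p\le1$.
\end{corollary}

\begin{proof}
Apply the second part of Theorem~\ref{thm:total} to an allocation of level $\lambda$, and let $A$ be any allocation. For $p>0$, we have $\sum_iu_i^p\le nW^p\le n\sum_ib_i^p$ as in~\eqref{eq:one}. For $p<0$ and $\ell(A)>0$, we have $\sum_ib_i^p\le n\lambda^p\le n\,\ell(A)^p\le n\sum_iu_i^p$.
\end{proof}

\subsection{Upper bounds in terms of agent types and rank}

\thmtypes*

\begin{proof}
In view of Proposition~\ref{prop:lower} and Theorem~\ref{thm:exact}, only the upper bound for $p\in(0,1]$ remains. Let $Q$ be the maximum of $\sum_ib_i^p$ over EQ1 allocations. By~\eqref{eq:one}, $Q\ge W^p$. Among the allocations that maximise $\sum_iu_i^p$, let $A$ minimise $\sum_iu_i^2$, and number the agents so that $u_1\le\dots\le u_n$.

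We claim that there is a set $S$ of at least two agents, containing all agents of the type of agent $1$, such that $\sum_{i\in S}u_i^p\le Q$. If agent $1$ is the only one of its type, take $S=\{1,2\}$ and use~\eqref{eq:two}.

Otherwise, let $S$ be the set of agents of that type, and let $v$ be their valuation. Suppose that $A_i$ is not $u_1$-tight for some $i\in S$. Then $u_i>u_1$, so $A_i$ contains a good $g$ with $v(g)>0$, and $u_i-v(g)>u_1$. Moving $g$ to agent $1$ replaces $u_1$ and $u_i$ by two numbers that have the same sum and lie strictly between them. This does not lower the sum of $p$th powers and strictly lowers the sum of squares, contradicting the choice of $A$. So all bundles of agents in $S$ are $u_1$-tight. By Claim~\ref{clm:complete}, these agents keep their goods in some EQ1 allocation, which proves the claim.

The agents outside $S$ fall into at most $r-1$ types, say with $c_1,\dots,c_d\ge1$ agents, and $\sum_kc_k\le n-2$. By additivity, agents of one type have total value at most $W$. By concavity, the $k$th group therefore contributes at most $c_k^{1-p}W^p$ to $\sum_iu_i^p$. The sum $\sum_kc_k^{1-p}$ does not decrease if we enlarge a part, split a part, or move one unit to a part from another that is larger by at least two. It is therefore at most $F_p(n,r)$. We conclude that
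\[
\sum_iu_i^p\le Q+F_p(n,r)\,W^p\le(1+F_p(n,r))\,Q.\qedhere
\]
\end{proof}

The rank enters through the following observation.

\begin{lemma}\label{lem:trace}
In an additive instance of rank at most $r$, every allocation $A$ has $U(A)\le rW$.
\end{lemma}

\begin{proof}
Let $P$ be the $n\times n$ matrix with $P_{ik}=v_i(A_k)/W$. It is nonnegative and its rows sum to $1$, so its eigenvalues have modulus at most $1$. Its columns are linear combinations of columns of $V$, so it has at most $r$ nonzero eigenvalues, counted with algebraic multiplicity. Thus $U(A)/W=\operatorname{tr}P\le r$.
\end{proof}

\thmrank*

\begin{proof}
Theorem~\ref{thm:total} and Lemma~\ref{lem:trace} give the upper bound $r$ for both EQ1 and EQX, for any number of agents. Theorem~\ref{thm:exact} gives the upper bound $n-1$ for EQ1. The lower bound is trivial for $r=1$. For $r\ge2$, apply Proposition~\ref{prop:lower} with $p=1$ and $\min\{r,n-1\}$ types, and note that the rank is at most the number of types. This lower bound also holds for EQX, which is the stronger requirement.
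\end{proof}

\section{PoE Bounds for Instances with a Bounded Value Ratio}
\label{sec:ratio}

We use the following rounding theorem, which is based on the method of \citet{LST90}.

\begin{proposition}[\citealp{BD05}]\label{prop:round}
Let the valuations be additive with $v_i(g)\le\kappa$ for all $i,g$. Let $x_{ig}\ge0$ satisfy $\sum_ix_{ig}\le1$ for every good $g$. Then some allocation has level at least $\min_i\sum_gx_{ig}v_i(g)-\kappa$.
\end{proposition}

\begin{lemma}\label{lem:many}
Let the valuations be additive with $v_i(g)\le\kappa$ for all $i,g$, and let $T=2(\lambda+\kappa)$. In every allocation $A$, at least $W/T$ agents have value at most $T$.
\end{lemma}

\begin{proof}
Let $S$ be the set of these agents. It is nonempty because $\ell(A)\le\lambda$. Suppose that $|S|<W/T$. Give each $i\notin S$ half of every good in $A_i$, and give each agent in $S$ a $1/(2|S|)$ fraction of every good in $M$. All agents then have fractional value greater than $T/2=\lambda+\kappa$. Proposition~\ref{prop:round} yields an allocation of level greater than $\lambda$, which is impossible.
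\end{proof}

\thmratio*

\begin{proof}
\textbf{Upper bounds.} Let $A$ be any allocation. By Lemma~\ref{lem:trace}, $U(A)\le rW$. By Theorem~\ref{thm:total}, there is an EQ1 allocation $B$ with level $\lambda$ and $U(B)\ge W$. Either $\lambda=0$ or $\lambda\ge1$. With $y=\max\{\lambda,1\}$, the EQ1 property gives
\[
\lambda\le b_i\le\lambda+\kappa\le(1+\kappa)y\qquad\text{for all }i.
\]

Let $p\in(0,1)$. Let $Q$ be the largest sum of $p$th powers of the values in an EQ1 allocation, and let $n'$ be the number of agents with $u_i>0$. The allocation $B$ shows that $Q\ge W((1+\kappa)y)^{p-1}$. We also have $Q\ge n'y^p$. If $\lambda\ge1$, this again follows from $B$. If $\lambda=0$, give each of the $n'$ agents one positively valued good from its bundle in $A$, and apply Claim~\ref{clm:complete}. By concavity,
\[
\sum_iu_i^p\le(n')^{1-p}(rW)^p\le(Qy^{-p})^{1-p}\bigl(rQ((1+\kappa)y)^{1-p}\bigr)^p=\bigl(r(1+\kappa)^{1-p}\bigr)^pQ.
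\]
So the PoE is at most $r(1+\kappa)^{1-p}$.

Now let $p\le0$, so that $\lambda\ge1$, and let $\Lambda=\Wp{p}(A)/\Wp{p}(B)$. Put $T=2(\lambda+\kappa)\le4\kappa\lambda$. By Lemma~\ref{lem:many}, the number $k$ of agents with $u_i\le T$ satisfies $U(A)\le rW\le rkT$. Since $\Wp{p}(B)\ge\lambda$, Claim~\ref{clm:means} with $R=r$ gives $\Lambda\le4\kappa r^{1/(1-p)}$ for $p<0$, and $\Lambda\ln r\le4r\kappa$ for $p=0$.

For $p=0$ we need a second estimate. Write $b_i=\lambda(1+\theta_i\kappa)$ with $\theta_i\in[0,1]$, and let $\theta$ be the average of the $\theta_i$. Then $\Wp{0}(A)\le rW/n\le rU(B)/n=r\lambda(1+\theta\kappa)$. Concavity of the logarithm gives $\Wp{0}(B)\ge\lambda(1+\kappa)^\theta$. Hence
\[
\Lambda\le r(1+\theta\kappa)(1+\kappa)^{-\theta}\le r\Bigl(1+\frac{\kappa}{e\ln(1+\kappa)}\Bigr)\le\frac{2r\kappa}{\ln(1+\kappa)}.
\]
Adding the two estimates gives $\Lambda\ln(r(1+\kappa))\le6r\kappa$.

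\medskip
\textbf{Lower bounds.} Let $K=\lfloor\kappa\rfloor\ge\kappa/2$ and $s=r-1\ge r/2$. Fix a real number $x\ge1/(sK)$ and put $L=xsK\ge1$. For a large integer $c$, let $a=\lceil Lc\rceil$ and $W=aK+1$. There are $a+1$ agents of type $0$, who value $a$ \emph{heavy} goods at $K$ each and one further good at $1$. Each of $s$ other types has $Kc$ agents and a separate block of $W$ goods that they value at $1$ each. All other values are zero.

One allocation gives value $K$ to $a$ agents of type $0$, value $1$ to the last of them, and value at least $\lfloor L\rfloor\ge L/2$ to all the other $sKc$ agents. On the other hand, some agent of type $0$ always lacks a heavy good, so $\lambda=1$. In an EQ1 allocation, agents of type $0$ therefore have value at most $K+1\le2K$, and all others at most $2$. As $c\to\infty$, we have $a/(sKc)\to x$. The PoE is thus at least $G_p(x)/4$, where
\[
G_p(x)=\Bigl(\frac{xK^p+(xsK)^p}{xK^p+1}\Bigr)^{1/p}\quad(p\ne0),\qquad G_0(x)=(xsK)^{1/(1+x)}.
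\]
Each of the following choices satisfies $x\ge1/(sK)$.
\begin{itemize}
\item For $p\in(0,1)$, take $x=K^{-p}$. The denominator is $2$, so $G_p(x)\ge2^{-1/p}sK^{1-p}$.
\item For $p=0$, take $x=1/(1+\ln(sK))$. Since $1\le xsK\le sK$, we get $G_0(x)\ge xsK\cdot(sK)^{-x}\ge\frac{sK}{e(1+\ln(sK))}$.
\item For $p<0$, take $x=s^{p/(1-p)}$, so that $(xs)^p=x$. The fraction is at most $2xK^p$, so $G_p(x)\ge2^{1/p}Ks^{1/(1-p)}$.\qedhere
\end{itemize}
\end{proof}

\section{PoE Bounds for Binary Submodular Valuations}
\label{sec:matroid}

Without additivity, many agents of one type can all have value $W$ at once. As a result, $n$ takes over the role that $r$ plays for binary additive valuations.

\thmmatroid*

\begin{proof}
\textbf{Upper bounds.} Take a $p$-mean optimal allocation. Its values $u_1\le\dots\le u_n$ are positive integers. Discard goods of zero marginal value to get a partial allocation $A$ with the same values and $|A_i|=u_i$. Let $T=u_1+1\le2\lambda$ and $S=\{i:u_i\le T\}$.

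A good $g\notin\bigcup_{i\in S}A_i$ must satisfy $v_1(A_1+g)=u_1$. Otherwise, giving it to agent $1$ would raise $u_1$ by one, and would either cost nothing or lower by one a value that is at least $u_1+2$. Both outcomes strictly increase the welfare. By submodularity,
\[
W\le v_1(A_1)+\sum_{g\notin A_1}\bigl(v_1(A_1+g)-v_1(A_1)\bigr)\le\sum_{i\in S}|A_i|\le|S|\,T.
\]
Hence $U(A)\le nW\le n|S|T$, and Claim~\ref{clm:means} applies with $R=n$. By Claim~\ref{clm:complete}, some EQ1 allocation has welfare at least $\lambda$. The PoE is therefore at most $2n^{1/(1-p)}$ for $p<0$ and at most $2n/\ln n$ for $p=0$.

\medskip
\textbf{Lower bounds.} Let $1\le W\le n-1$ be an integer. The goods form a block $M_1$ of size $W$ and a block $M_2$ of size $(n-W)W$. There are $W$ agents with valuation $v(X)=|X\cap M_1|$, and $n-W$ agents with valuation $v'(X)=\min\{|X\cap M_2|,W\}$. Both valuations are binary submodular and normalised.

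Here $\lambda=1$, so all values in an EQ1 allocation are at most $2$, and so is its welfare. Let $A$ give value $1$ to each agent of the first type and value $W$ to each agent of the second. For $p<0$, take $W=\lfloor n^{1/(1-p)}\rfloor$. Then $W/n\le W^p$, and so $\Wp{p}(A)\ge(W/n+W^p)^{1/p}\ge2^{1/p}W$. For $p=0$, take $W=\lfloor n/\ln n\rfloor$. Then $\Wp{0}(A)=W^{1-W/n}\ge W/e$.
\end{proof}

\section{Some Concluding Remarks on the Assumptions}

Subadditivity cannot be dropped from our upper bounds. Suppose that there are $2W$ goods and that all $n\ge2$ agents have the valuation $v(S)=\max\{0,|S|-W\}$. At most one agent can have positive value. An EQ1 allocation thus has total value at most $1$, while the optimum is $W$.

The formula $(n-1)^{1/|p|}$ also needs some restriction on $n$ and $p$. Let agent $1$ value $M$ at $W$ and every other nonempty set at $W/2$, which is subadditive. Let each other agent additively value a separate block of $W$ goods at $1$ each, and add one more good. The values $(W/2,W,\dots,W)$ are attainable. An EQ1 allocation cannot give all of $M$ to agent $1$, so all its values are at most $W/2+1$.

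For $n=2$, this example gives a utilitarian PoE of at least $3/2$. That is the exact value for two subadditive agents, since Theorem~\ref{thm:repair} gives $U(B)\ge\max\{2u_1,u_2\}\ge\frac23(u_1+u_2)$. For $p<0$, the example shows that the $|p|$th power of the subadditive PoE is at least $n2^{|p|}/(2^{|p|}+n-1)$, which exceeds $n-1$ once $p<-2\log_2(n-1)$. So for subadditive valuations, the lower end of the range of $p$ in Theorem~\ref{thm:exact} is optimal up to a factor of two.

Two narrow gaps remain. One is the exact PoE for $p<-\log_2(n-1)$. The other is the exact price of EQX in terms of $n$, which for $n\ge3$ and $p\neq0$ lies between $(n-1)^{1/|p|}$ and $n^{1/|p|}$ by Proposition~\ref{prop:lower} and Corollary~\ref{cor:eqx}. It would also be interesting to find an analogue of Theorem~\ref{thm:repair} for unequal entitlements, where passing a bundle to an agent who values it more can lower the weighted level.

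\end{document}
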